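# Group Oversight in Collective Decision Making: On Trees, $2k+O(\log k)$ Agents Suffice

Claude

*Autonomous unpublished manuscript*

**Abstract.** Peer $k$-oversight, introduced by Mohsen and Naumov, protects a sequential decision mechanism against $k-1$ colluding agents and never requires more than $k$ agents. This article asks how many agents are needed if we require only the protection: no $k-1$ agents should be able to force harm. For tree mechanisms in which this is achievable at all, $2k+O(\log k)$ agents suffice, and some need at least $2k-1$. The lower bound persists among trees that also admit peer $r$-oversight for $r\le k/2-\sqrt{k\ln k}$. For fixed $\gamma>0$, large $k$, and $r\ge(1/2+\gamma)k$, the worst case falls below $2k$ by a constant factor. For general acyclic mechanisms and $k\ge2$, there is no bound in terms of $k$.

**Keywords:** counterfactual responsibility, group responsibility, collusion, mechanism design, game trees

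## 1. Introduction

This article studies *group oversight*, the requirement that no small set of agents can leave the others unable to prevent harm. We begin with an example that separates it from peer oversight.

### 1.1 Protection without Peer Oversight

An agent is *responsible* for a harmful outcome if, at some moment of the decision process, it had a strategy that would have prevented harm. Mohsen and Naumov (2026) say that a mechanism ensures *peer $k$-oversight* if every harmful outcome has at least $k$ responsible agents. They motivate this property partly as a defence against $k-1$ colluding agents. They also prove that if some distribution of the decisions ensures it, then so does a distribution among $k$ agents.

Consider a region with two treatment plants. A dispatcher sends a load of waste to one of them. The operator of that plant either treats the waste or dumps it into a lake, killing the fish.

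No distribution of these three decisions ensures peer 2-oversight. Indeed, suppose that the first plant dumps the waste. An agent other than its operator is responsible only if that agent controls both the dispatch and the second plant. The symmetric condition must hold for the second plant, and the two conditions are incompatible.

Nevertheless, if the three decisions belong to three agents, then no single agent can kill the fish. A rogue dispatcher is stopped by the two operators together. A rogue operator is bypassed by the dispatcher and the other operator. Whoever the rogue is, a *group* of other agents can prevent the harm. We call this group 2-oversight. It has cost three agents rather than two.

### 1.2 Group Oversight

Now suppose that a head dispatcher first chooses between two such regions. There are seven decisions, and we want protection against any two agents, that is, group 3-oversight.

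**Proposition 1.** *In the two-region example, six agents are necessary and sufficient to prevent every pair of agents from forcing harm.*

*Proof.* A set of agents can force harm within a region exactly when it controls at least two of the region's three decisions. It can force harm overall exactly when it can do so in both regions, or it can do so in one region and includes the head dispatcher. Thus, no pair can force harm if and only if each region has three distinct agents, none of them is the head dispatcher, and the regions share at most one agent. The minimum is $1+3+3-1=6$. ∎

With $k$ levels, the example has $2^k-1$ decisions, and giving each to a different agent ensures group $k$-oversight. How many agents are really needed? The first three answers are 1, 3, and 6.

### 1.3 Contribution

Theorem 1 shows that the answer is $2k+O(\log k)$. The upper bound holds for every tree mechanism in which group $k$-oversight is achievable. The best earlier bound that we can extract from the literature is $O(k^{\log_2 3})$; see Section 6.

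Theorem 2 shows how the worst case changes when the tree also admits peer $r$-oversight. For $r=k$, it is $k$ agents by the theorem of Mohsen and Naumov. One might expect a gradual improvement from $2k$ to $k$ as $r$ grows. Instead, at least $2k-1$ agents may be needed for all $r\le k/2-\sqrt{k\ln k}$. For large $k$, a linear saving appears once $r/k$ exceeds $1/2$ by a fixed amount.

Theorem 3 shows that the restriction to trees is necessary.

Like counterfactual responsibility, group oversight concerns what agents are able to do. The protecting group's strategy may depend on who the rogue agents are.

## 2. Mechanisms, Groups, and Collusion

We use the model of Mohsen and Naumov.

**Definition 1.** A *mechanism* is a tuple $(V,E,Q,H,A,\{C_a\}_{a\in A})$, where

1. $(V,E)$ is a finite directed graph, whose non-sink nodes are called *decision nodes*,
2. $Q\subseteq V$ is a nonempty set of *initial* nodes,
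3. $H$ is a set of *harmful* sinks,
4. $A$ is a finite nonempty set of *agents*,
5. the sets $C_a$ are disjoint, and their union is the set of decision nodes.

It is a *tree mechanism* if the graph is a tree directed away from its root and the root is the only initial node.

The original definition also permits uncontrolled nodes. Giving them to an arbitrary agent preserves both kinds of oversight defined below.

For $G\subseteq A$, let $C_G=\bigcup_{a\in G}C_a$. A *harmful path* is a directed path from an initial node to a harmful sink.

**Definition 2.** A *strategy* of a group $G\subseteq A$ selects a successor of each node in $C_G$. It *avoids harm from* $u$ if no path from $u$ to $H$ follows it. The group is *responsible* along a harmful path if it has a strategy that avoids harm from some node of the path.

**Definition 3.** A mechanism ensures *group $k$-oversight* if, for each harmful path and each set $B$ of fewer than $k$ agents, some group disjoint from $B$ is responsible along the path.

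Allowing only one-agent groups in this definition gives exactly *peer $k$-oversight*. A property is *achievable* (with $n$ agents) if some mechanism with the same $V,E,Q,H$ (and at most $n$ agents) has it.

**Definition 4.** For $B\subseteq A$, let $F(B)$ be the least set that contains $H$, every decision node with all successors in $F(B)$, and every node of $C_B$ with some successor in $F(B)$. We say that $B$ *forces harm* from the nodes of $F(B)$. The nodes of $F(\varnothing)$ are *doomed*.

The next lemma, which is the standard attractor argument, identifies group oversight with protection against collusion.

**Lemma 1.** *The group $A\setminus B$ has a strategy that avoids harm from $u$ if and only if $u\notin F(B)$. A mechanism ensures group $k$-oversight if and only if no set of fewer than $k$ agents forces harm from an initial node.*

*Proof.* Every decision node outside $F(B)$ has a successor outside $F(B)$. If the node is in $C_B$, then all its successors are outside. Hence $A\setminus B$ can keep the process outside $F(B)\supseteq H$.

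Conversely, take $u\in F(B)$ and any strategy of $A\setminus B$. Follow the strategy at the nodes of that group, and at the nodes of $C_B$ move to a successor that entered $F(B)$ earlier. This gives a path from $u$ to $H$ within $F(B)$, proving the first statement.

If no initial node is in $F(B)$, then $A\setminus B$ is responsible along every harmful path. Otherwise, some harmful path lies within $F(B)$. No subgroup of $A\setminus B$ is responsible along it, because a subgroup's harm-avoiding strategy would extend to one for $A\setminus B$. ∎

We use the following properties of the *irrecoverability index* $\iota$.

**Lemma 2** (Mohsen and Naumov, 2026, Sections 3 and 4). *There is a function $\iota:V\to\{0,1,\dots,\infty\}$, depending only on $V,E,H$, such that*

1. *$\iota(u)=0$ for $u\in H$;*
2. *each decision node $u$ has a successor $v$ with $\iota(v)\ge\iota(u)$, and all its successors $v$ satisfy $\iota(v)\ge\iota(u)-1$;*
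3. *if $\iota(u)\ge r\ge1$, then the decision nodes can be divided among $r$ agents so that each of them has a strategy that avoids harm from $u$;*
4. *peer $r$-oversight is achievable if and only if $\iota(q)\ge r$ for all $q\in Q$.*

When individual oversight is unavailable, the honest agents must be a majority.

**Lemma 3.** *If a mechanism ensures group $k$-oversight and peer 2-oversight is not achievable in it, then it has at least $2k-1$ agents.*

*Proof.* Otherwise, split the agents into two sets, each of size less than $k$. By Lemma 1, each set can avoid harm from every initial node. Merging each set into one agent ensures peer 2-oversight. ∎

**Definition 5.** For $1\le r\le k$, consider the tree mechanisms in which group $k$-oversight and peer $r$-oversight are each achievable. Let $f(k,r)$ be the least $n$ such that group $k$-oversight is achievable with $n$ agents in all of them.

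The function $f$ is nonincreasing in $r$. Merging all agents turns group $k$-oversight into peer 1-oversight, so the second condition is redundant when $r=1$.

## 3. First Result: An Honest Majority Is Almost Enough

We first reduce all tree mechanisms to one labelled binary tree, which we call a schedule. We then construct a schedule at random.

### 3.1 Schedules

The parameter $r$ below may be any integer. Values greater than 1 are needed only in Section 4.

**Definition 6.** A *$(1,r)$-schedule* is a set of $\max(r,1)$ agents, called a *committee*. A set $B$ *captures* a committee if it contains all its members.

For $s\ge2$, an *$(s,r)$-schedule* is a triple $(a,L,R)$, where $L$ is an $(s-1,r)$-schedule, $R$ is an $(s-1,r-1)$-schedule, and $a$ is an agent occurring in neither. A set $B$ captures it if at least two of the following hold: $a\in B$; $B$ captures $L$; $B$ captures $R$.

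An $(s,r)$-schedule is *sound* if no set of fewer than $s$ agents captures it.

By induction, supersets of capturing sets also capture, and two disjoint sets never capture the same schedule.

**Lemma 4.** *If $1\le r\le k$ and there is a sound $(k,r)$-schedule with at most $n$ agents, then $f(k,r)\le n$.*

*Proof.* Consider a mechanism as in Definition 5. Call a node *branching* if it has at least two children. Let $\mathrm{cl}(u)$ be the least number of branching nodes on a path from $u$ to a doomed node, not counting the last node, with $\min\varnothing=\infty$. Under any assignment, the owners of those branching nodes force harm from $u$. Thus, the root satisfies $\mathrm{cl}\ge k$ by Lemma 1, and $\iota\ge r$ by Lemma 2.

By Lemma 1, it suffices to prove the following. *If $\mathrm{cl}(u)\ge s\ge1$, $\iota(u)\ge r$, and $T$ is an $(s,r)$-schedule, then the subtree at $u$ can be assigned to the agents of $T$ so that every set forcing harm from $u$ captures $T$.*

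We use induction on the subtree. The node $u$ is not doomed. If it is a sink, then no set forces harm from it. Otherwise, there are three cases.

*Case 1: $s=1$.* If $r\le1$, give the whole subtree to the only committee member. If $r\ge2$, divide it among the members by item 3 of Lemma 2. Either way, each member alone can avoid harm from $u$. Hence a forcing set contains the committee.

*Case 2: $s\ge2$ and $u$ has one child.* The child satisfies $\mathrm{cl}\ge s$ and $\iota\ge r$. Apply the induction hypothesis to it and give $u$ to any agent of $T$.

*Case 3: $T=(a,L,R)$ and $u$ is branching.* Every child satisfies $\mathrm{cl}\ge s-1$ and $\iota\ge r-1$, and some child satisfies $\iota\ge r$. Use $L$ for that child and $R$ for all the others, and give $u$ to $a$. A set forcing harm from $u$ either forces it from all children, or contains $a$ and forces it from some child. In both cases it captures $T$. ∎

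For example, Proposition 1 and Lemma 4 give $f(3,1)=6$.

Define
$$\mu_{1,r}=2^{-\max(r,1)},\qquad \mu_{s,r}=\tfrac12(\mu_{s-1,r}+\mu_{s-1,r-1}).$$
A uniformly random set of agents captures any given $(s,r)$-schedule with probability exactly $\mu_{s,r}$. This follows by induction, because $a$ occurs in neither $L$ nor $R$ and, for any events $X$ and $Y$,
$$\tfrac12\Pr(X\cup Y)+\tfrac12\Pr(X\cap Y)=\tfrac12(\Pr X+\Pr Y).\tag{1}$$

### 3.2 Random Schedules

Fix a sufficiently large integer $m$ and let
$$\ell=\lceil\log_2m\rceil+1,\qquad h=m-15\ell .$$
We consider only $r\le m$, so $2^{-m}\le\mu_{s,r}\le1/2$.

**Definition 7.** On any set of $m+s$ agents, the distribution $D_{s,r}$ is defined as follows. For $s=1$, choose a committee of size $\max(r,1)$ uniformly. For $s\ge2$, choose $a$ uniformly. On the remaining agents, draw $L$ from $D_{s-1,r}$ and $R$ from $D_{s-1,r-1}$ independently, and condition on the event that no set of $s-1$ agents captures both. The result is $(a,L,R)$.

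Every schedule produced in this way is sound. Indeed, suppose that $B$ captures $(a,L,R)$ and $|B|<s$. If $a\in B$, then $B\setminus\{a\}$ contradicts the soundness of $L$ or $R$. If $a\notin B$, then $B$ captures both, contrary to the conditioning. It remains to show that the conditioning is possible.

Let $q_{s,r}(j)$ be the probability that a given set of $j$ agents captures the random schedule. By symmetry, it does not depend on the set. It is nondecreasing in $j$ and vanishes at $j=0$. Since disjoint sets cannot both capture,
$$q_{s,r}(j)\le\tfrac12\quad\text{if }2j\le m+s.\tag{2}$$

By the union bound, the event excluded in Definition 7 has probability at most
$$\varepsilon_{s,r}=\binom{m+s-1}{s-1}\,q_{s-1,r}(s-1)\,q_{s-1,r-1}(s-1).\tag{3}$$
Thus, $D_{s,r}$ exists if its two predecessors exist and $\varepsilon_{s,r}<1$. In that case, for $n=m+s$ and $1\le j<n$,
$$(1-\varepsilon_{s,r})\,q_{s,r}(j)\le\frac jn\,(b_0+b_1-b_0b_1)+\Big(1-\frac jn\Big)c_0c_1,\tag{4}$$
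where $b_i=q_{s-1,r-i}(j-1)$ and $c_i=q_{s-1,r-i}(j)$. The right-hand side is the capture probability before conditioning.

Call a level $s\le h$ *good* if, for all $t\le s$ and $r\le m$, the distribution $D_{t,r}$ exists, $\varepsilon_{t,r}\le1/2$ when $t\ge2$, and $\varepsilon_{t,r}\le m^{-2}$ when $t\ge9$. Level 1 is good. The next three lemmas estimate $q$ at good levels. The first concerns small sets.

**Lemma 5.** *If $s$ is good and $j\le m/6$, then $q_{s,r}(j)\le\mu_{s,r}(6j/m)^s$.*

*Proof.* Assume $j\ge1$ and let $\eta=j/m$. We prove by induction the stronger bound $2\eta\mu_{s,r}(6\eta)^{s-1}$, which is at most $\eta$.

A random committee of size $t$ is captured with probability at most $\eta^t\le2\eta\,2^{-t}$. For $s\ge2$, we have $b_i\le c_i\le\eta$, so (4) gives
$$q_{s,r}(j)\le2\big(\eta(c_0+c_1)+c_0c_1\big)\le6\eta\cdot\frac{c_0+c_1}2 .$$
The recursion for $\mu$ completes the step. ∎

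The second estimate applies to all minorities, even those very close to one half.

**Lemma 6.** *If $s\ge8$ is good and $x=m+s-2j\ge0$, then*
$$q_{s,r}(j)\le\tfrac12\exp\Big(-\frac{(s-8)x}{8m}\Big).$$

*Proof.* If $s=8$ or $x=0$, use (2). The case $j=0$ is trivial. Otherwise, let $\lambda=\exp((s-9)/(8m))$, so that $1\le\lambda<1.2$. Let $c=\frac12\lambda^{1-x}\le\frac12$. By induction, $c_i\le c$ and $b_i\le c\lambda^{-2}$.

Put $p=j/n$, so that $1-2p=x/n$. The right-hand side of (4) is nondecreasing in each $b_i$ and $c_i$. Hence it is at most
$$p\big(2c\lambda^{-2}+(1-\lambda^{-4})c^2\big)+(1-2p)c^2 .$$
Since $c^2\le c/2$, this is at most
$$\frac c\lambda\Big(2p\,g(\lambda)+(1-2p)\frac\lambda2\Big),\qquad\text{where }g(\lambda)=\frac1\lambda+\frac{\lambda-\lambda^{-3}}4 .$$
We have $g(1)=1$ and $g'(\lambda)=(\lambda^2-1)(\lambda^2-3)/(4\lambda^4)\le0$ on $[1,1.2]$. Thus $g(\lambda)\le1$. Using $n\le2m$,
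$$(1-m^{-2})\,q_{s,r}(j)\le\tfrac12\lambda^{-x}\Big(1-\frac{0.4x}n\Big)\le\tfrac12\lambda^{-x}e^{-x/(5m)} .$$
Finally, $(1-m^{-2})^{-1}e^{-x/(5m)}\le e^{-x/(8m)}$ because $x\ge1$ and $m$ is large. ∎

This bound is too weak for the union bound (3). We improve it using the product $c_0c_1$ in (4), which lets us double the exponent each time the size of the set drops by one. Let
$$W_{s,r}=\mu_{s,r}\,2^s\Big/\binom{m+s}s,\qquad K=2\cdot48^8 .$$

**Lemma 7.** *If $s\ge8$ is good, then $q_{s,r}(s)\le KW_{s,r}$, and*
$$q_{s,r}(s+e)\le m^{-2}\,(W_{s,r})^{2^{-e}}\quad\text{for }1\le e\le\ell .$$

*Proof.* Let $n=m+s$, $y=2s/n<1$, and $\overline W=\frac12(W_{s-1,r}+W_{s-1,r-1})$. Directly from the definition,
$$W_{s,r}=y\overline W,\qquad 2^{-2m}\le W_{s,r}\le1,\qquad W_{8,r}\ge\mu_{8,r}m^{-8}.$$
We use induction on $s$ and consider three cases.

*Case 1: $e=\ell$.* As $2^\ell\ge2m$, it suffices to prove $q_{s,r}(s+\ell)\le m^{-2}/2$.

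Lemma 5 gives the bound $(12/\sqrt m)^8$ for $s\le\sqrt m$, and the bound $2^{-\sqrt m}$ for $\sqrt m\le s\le m/20$. Both suffice.

For $m/20\le s\le h$, use Lemma 6. The quantity $(s-8)(m-s-2\ell)/(8m)$ is concave in $s$. It is $\Omega(m)$ at $s=m/20$ and at least $13\ell/9>2\ln m$ at $s=h$. Hence it exceeds $2\ln m$ on the whole interval.

*Case 2: $1\le e<\ell$.* Let $\alpha=2^{-e}\le1/2$. For $s=8$, Lemma 5 gives
$$q_{8,r}(8+e)\le\mu_{8,r}m^{-6}\le m^{-2}W_{8,r}^{1/2}\le m^{-2}W_{8,r}^\alpha .$$

For $s>8$, the induction hypothesis and concavity give $b_0+b_1\le2m^{-2}\overline W^\alpha$. The hypothesis for $e+1$ and the inequality of arithmetic and geometric means give $c_0c_1\le m^{-4}\overline W^\alpha$. By (4),
$$(1-m^{-2})\,q_{s,r}(s+e)\le\Big(y+\frac{2e}n+m^{-2}\Big)m^{-2}\overline W^\alpha .$$
The bracket is at most 1, so dividing it by $1-m^{-2}$ increases it by at most $2m^{-2}$. Therefore,
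$$q_{s,r}(s+e)\le(y+2\ell/n)\,m^{-2}\overline W^\alpha .$$
Since $\sqrt y\le y^\alpha$, it remains to check that $\sqrt y-y\ge2\ell/n$. If $y\ge1/4$, then
$$\sqrt y-y\ge\frac{1-y}3=\frac{m-s}{3n}\ge\frac{5\ell}n .$$
If $y<1/4$, then $\sqrt y-y\ge\sqrt y/2\ge2/\sqrt n\ge2\ell/n$.

*Case 3: sets of size $s$.* Let $z_s=\sup_r q_{s,r}(s)/W_{s,r}$. By Lemma 5, $z_8\le48^8$. For $s>8$, inequality (4) and the bound for $e=1$ give
$$(1-m^{-2})\,q_{s,r}(s)\le(yz_{s-1}+m^{-4})\overline W .$$
As $y\ge1/m$, we obtain $(1-m^{-2})z_s\le z_{s-1}+m^{-3}$. Hence $z_s\le(1-m^{-2})^{-m}(48^8+m^{-2})\le K$. ∎

These estimates allow the construction to continue from each good level to the next.

**Lemma 8.** *Level $h$ is good.*

*Proof.* Suppose that $s<h$ is good. If $s\le7$, then (3) and Lemma 5 give
$$\varepsilon_{s+1,r}\le(2m)^s(6s/m)^{2s}\le1/2 .$$

If $s\ge8$, then (3) and Lemma 7 give $\varepsilon_{s+1,r}\le K^2t_s$, where $t_s=4^s/\binom{m+s}s$. The ratio $t_s/t_{s-1}=4s/(m+s)$ increases with $s$. Thus $t_s\le\max(t_8,t_h)$, and $t_8=O(m^{-8})$.

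To estimate $t_h$, recall that $\binom{2h}h\ge4^h/(2h+1)$. Each of the $15\ell$ steps that increase the upper index from $2h$ to $m+h$ multiplies the binomial coefficient by at least $3/2$. Therefore,
$$t_h\le(2h+1)(2/3)^{15\ell}=O(m^{-7}).$$
Hence $\varepsilon_{s+1,r}\le m^{-2}$. In both cases, level $s+1$ is good. ∎

For the lower bound, let $M_k$ be the $k$-level example from the introduction. It is a complete binary tree with $k-1$ levels of *choice nodes*, followed by one level of *gates*. Each gate has one harmful and one harmless sink as its children.

**Theorem 1.** *For all $k$, we have $f(k,1)\ge2k-1$. For all sufficiently large $k$,*
$$f(k,1)\le2k+16\log_2k .$$
*In particular, if group $k$-oversight is achievable in a tree mechanism, then it is achievable with $2k+O(\log k)$ agents.*

*Proof.* Take $m=k+\lfloor16\log_2k\rfloor$. Then $h\ge k$ for large $k$, so $D_{k,1}$ exists by Lemma 8. It yields a sound $(k,1)$-schedule with at most $m+k$ agents. Lemma 4 gives the upper bound.

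Now give all decision nodes of $M_k$ to different agents. By induction, forcing harm in a subtree with $s$ levels of decision nodes takes at least $s$ of its agents. Thus, group $k$-oversight is achievable in $M_k$. By items 1 and 2 of Lemma 2, $\iota\le1$ at every gate, and hence at every choice node. So peer 2-oversight is not achievable, and Lemma 3 gives the lower bound. ∎

By Lemma 3, the upper bound is within $O(\log k)$ of the optimum for *every* tree in which group $k$-oversight is achievable but peer 2-oversight is not.

## 4. Second Result: Linear Savings Begin at Peer $k/2$-Oversight

We use Hoeffding's inequality: the number of heads in $t$ fair coin tosses is at least $t/2+x$, for $x\ge0$, with probability at most $e^{-2x^2/t}$. The same bound holds for the lower tail.

**Lemma 9.** *If $1\le r\le k/2-\sqrt{k\ln k}$, then $f(k,r)\ge2k-1$.*

*Proof.* In $M_k$, replace every gate reached by fewer than $r$ right turns with a harmless sink. Group $k$-oversight remains achievable.

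Peer $r$-oversight is achievable too. For $1\le i\le r$, give agent $i$ the choice nodes reached by exactly $i-1$ right turns, and distribute the other decision nodes arbitrarily. Each agent avoids harm from the root by always turning left at its designated nodes.

Consider any assignment that ensures group $k$-oversight. Each harmful path has exactly $k$ decision nodes. Their owners force harm, so they are distinct.

Let $B$ be a uniformly random set of agents and let $\pi(u)=\Pr(u\in F(B))$. We claim that $\pi$ at a decision node $u$ is the average of $\pi$ at its two children. If $u$ has no harmful descendant, all three values are zero. Otherwise, whether the children are in $F(B)$ depends only on the owners of nodes below $u$ that have harmful descendants. These owners differ from the owner of $u$, so the claim follows from (1).

Hence $\pi(\text{root})$ is the probability that a uniformly random descent ends in harm. By Hoeffding's inequality, the descent makes fewer than $r$ right turns at choice nodes with probability at most $k^{-2}$. Thus,
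$$\pi(\text{root})\ge\tfrac12(1-k^{-2}).$$
If there were at most $2k-2$ agents, then
$$\pi(\text{root})\le\Pr(|B|\ge k)\le\frac12\Big(1-2^{-(2k-2)}\binom{2k-2}{k-1}\Big)\le\frac12\Big(1-\frac1{2k-1}\Big).$$
This is a contradiction, because $k^2>2k-1$ for $k\ge2$. ∎

When $r/k$ exceeds $1/2$ by a constant, $\mu_{k,r}$ is exponentially small. This lets the random construction continue for linearly many levels beyond $h$.

**Lemma 10.** *For every $0<\gamma\le1/4$ there is $\delta>0$ such that, for all sufficiently large $k$ and $r=\lceil(1/2+\gamma)k\rceil$, there is a sound $(k,r)$-schedule with at most $(2-\delta)k$ agents.*

*Proof.* Let $\beta=\gamma^2/8$ and fix an integer $d$ with $2^d\ge2/\beta$. Put
$$\delta=\beta/2^{d+4},\qquad m=\lfloor(1-\delta)k\rfloor .$$
For large $k$, we have $r\le m$, $d\le\ell$, and $(1-2\delta)k\le h<k$. It suffices to show that $D_{k,r}$ exists.

Call a pair $(s,\rho)$ *relevant* if $h\le s\le k$ and $r-(k-s)\le\rho\le r$. If $s>h$, then both predecessors of a relevant pair are relevant. Every relevant pair has $\rho\ge(1/2+\gamma/2)k$.

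The number $\mu_{s,\rho}$ is the expectation of $2^{-\max(\rho-X,1)}$, where $X$ counts heads in $s-1$ fair tosses. Splitting at $X=(1/2+\gamma/4)k$, we obtain for relevant pairs
$$\mu_{s,\rho}\le e^{-\gamma^2k/8}+2^{-\gamma k/4}\le2^{-\beta k}.\tag{5}$$
For $0\le e\le d$, both $s+e$ and $m-e$ are at least $h$. Hence
$$\binom{m+s}{s+e}\ge\binom{2h}h\ge2^{(2-5\delta)k}.\tag{6}$$
Let $\omega_s=2^{-(1+\beta/2)k}\,6^{2^d(s-h)}$. The lemma follows from the next claim.

**Claim.** *For every relevant pair, $D_{s,\rho}$ exists and $q_{s,\rho}(s+e)\le(\omega_s)^{2^{-e}}$ for $0\le e\le d$.*

*Proof of Claim.* We use induction on $s$. For $s=h$, inequalities (5), (6), and $5\delta\le\beta/4$ give
$$W_{h,\rho}\le2^{-(1+3\beta/4)k}\le\omega_h/K .$$
The claim then follows from Lemmas 7 and 8.

Let $s>h$. By (3), the induction hypothesis, and $s-h\le2\delta k$,
$$\varepsilon_{s,\rho}\le4^k\omega_{s-1}^2\le2^{-\beta k}\,6^{\beta k/4}\le\tfrac12 .$$
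Thus $D_{s,\rho}$ exists. For $e<d$, inequality (4) gives
$$q_{s,\rho}(s+e)\le2(b_0+b_1+c_0c_1)\le6\,(\omega_{s-1})^{2^{-e}}\le(\omega_s)^{2^{-e}} .$$
For $e=d$, recall that each $(s,\rho)$-schedule is captured by exactly $\mu_{s,\rho}2^{m+s}\le\mu_{s,\rho}4^k$ sets of agents. By (5) and (6),
$$q_{s,\rho}(s+d)\le2^{(5\delta-\beta)k}\le2^{-3\beta k/4}\le(\omega_s)^{2^{-d}},$$
where the last step uses $2^{-d}(1+\beta/2)\le3\beta/4$. ∎

Together, the two lemmas locate the threshold.

**Theorem 2.**

1. *If $1\le r\le k/2-\sqrt{k\ln k}$, then $2k-1\le f(k,r)\le2k+O(\log k)$.*
2. *For every $\gamma>0$ there is $\delta>0$ such that $f(k,r)\le(2-\delta)k$ whenever $k$ is sufficiently large and $(1/2+\gamma)k\le r\le k$.*

*Proof.* Recall that $f$ is nonincreasing in $r$. Item 1 follows from Lemma 9 and Theorem 1. For item 2, decrease $\gamma$ to $1/4$ if necessary and apply Lemmas 10 and 4. ∎

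## 5. Third Result: No Bound Exists beyond Trees

When different histories lead to the same node, distributing control can encode graph colouring.

**Theorem 3.** *For every $k\ge2$ and $n\ge1$, there is an acyclic mechanism in which group $k$-oversight and peer $(k-1)$-oversight are each achievable, but group $k$-oversight is not achievable with $n$ agents. For $k\ge3$, the mechanism can be chosen to have one initial node.*

*Proof.* Take gates $w_0,\dots,w_n$, each leading to a harmful and a harmless sink. For each pair $i<j$, add a node $u_{ij}$ with successors $w_i$ and $w_j$.

If $k=2$, make all nodes $u_{ij}$ initial. If $k\ge3$, precede each $u_{ij}$ by a chain of $k-2$ nodes, each of which also has an edge to a harmless sink. Let the chains share their first node and be otherwise disjoint. That first node is initial.

A set of agents forces harm from an initial node exactly when, for some $i<j$, it controls the whole chain of that pair and at least two of $u_{ij},w_i,w_j$. If all nodes have different owners, this takes $k$ agents. If there are at most $n$ agents, then two gates share an owner, and $k-1$ agents are enough.

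Finally, give agent $t\le k-2$ the $t$-th node of every chain, and give all other decision nodes to agent $k-1$. This ensures peer $(k-1)$-oversight. ∎

## 6. Related Work

The model, peer oversight, and Lemma 2 are due to Mohsen and Naumov (2026). They observe that peer oversight defends against collusion, but do not study that defence separately. Responsibility of groups, defined through strategic ability, has been studied by Bulling and Dastani (2013), Yazdanpanah et al. (2019), and Baier et al. (2021).

The closest combinatorial work is that of Loeb (1995), who represents strong simple games by labelled binary trees in connection with Monjardet's median theorem. His game trees correspond to our schedules with one-member committees. He notes that every root-to-leaf chain gives a winning coalition. He also shows that iterated three-voter majority on $3^w$ voters has a game tree of height $2^w$ and no winning coalition with fewer than $2^w$ members. Combined with Lemma 4, this gives $f(k,1)=O(k^{\log_23})$. Theorem 1 improves this to a linear bound with the optimal leading constant.

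Randomly labelled binary trees were used for leader election by Alon and Naor (1993), for coalition fractions below $1/3$. Boppana and Narayanan (2000) reached every constant fraction below $1/2$, which is optimal by a result of Saks (1989). Chattopadhyay et al. (2025) give more recent bounds in that model. The recursive analysis of random formulas for majority goes back to Valiant (1984). We borrow the random-tree idea from these works, and Lemma 3 is the usual honest-majority argument.

The requirements in leader election are different, however. There, honest players toss coins, failure is allowed with constant probability, and the designer chooses the length of the protocol. Here, honest agents act strategically, no failure is allowed, and the tree may have only the $k$ levels that are necessary. This is why Definition 7 conditions at every level and why Lemma 7 is needed.

Finally, averaging identities such as (1) are familiar from random-turn games (Peres et al., 2007).

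## 7. Conclusion

Protection against $k-1$ colluding agents can be achievable even when peer 2-oversight is not. On trees, its worst-case cost is $2k+O(\log k)$ agents, and peer $r$-oversight lowers the leading constant only when $r/k$ is bounded away from $1/2$ from above. On acyclic graphs, even peer $(k-1)$-oversight does not bound the cost.

Three questions remain open. We do not know whether $f(k,1)-2k$ is bounded, although $f(3,1)=6$ shows that $2k-1$ agents are not always enough. Our schedules are obtained probabilistically, and an explicit construction would be useful. The asymptotic value of $f(k,r)/k$ for $1/2<r/k<1$ also remains to be determined.
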